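# CLASSIFYING DIFFUSION PATHS BEYOND THE TRAINING HORIZON: EXACT MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiclass classification of scalar diffusion paths when the $N$ training paths are observed on $[0,S]$ and the new path on a longer interval $[0,T]$. The diffusion coefficient is one. The drifts are Lipschitz, $\beta$-Hölder with $\beta\ge1$, and bounded by $M+L|x|$. The sampling steps are at most $N^{-2\beta/(2\beta+1)}$. When the two largest class probabilities are equal, we determine the minimax excess risk up to constant factors. Its polynomial exponent is
$$\min\Big\{\frac{\beta}{2\beta+1},\ \frac{e^{2LS}-1}{e^{2LT}-1}\Big\},$$
where the second ratio is $S/T$ if $L=0$. For bounded drifts, the usual rate thus survives if and only if $T<(2+1/\beta)S$. One drift estimator, which does not depend on $T$, yields an optimal plug-in classifier at every fixed horizon. In the same setting, we characterize the growing horizons $T_N$ for which uniform consistency is possible.

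**Keywords:** Multiclass classification, diffusion paths, minimax lower bounds, extrapolation in time, covariate shift.

**AMS Subject Classification:** 62M05, 62H30, 62C20

## 1. Introduction

In supervised classification of diffusion paths, each class has its own drift. A learning sample of $N$ labelled paths is used to build a classifier, which is judged by its excess risk over the Bayes classifier. If the drifts do not depend on time, the same functions determine the Bayes classifier at every horizon. One may therefore try to learn from short recordings and then classify long ones. This paper determines how well that can be done.

### 1.1. Motivation and state of the art

The question comes from Denis, Dion & Martinez (2020), hereafter DDM. Extending Cadre (2013), they obtain the rate $N^{-\beta/(2\beta+1)}$ for drifts of integer smoothness $\beta$, by empirical risk minimization with a time step of order $N^{-2\beta/(2\beta+1)}$. In their discussion, they observe that their parametric plug-in classifier stays consistent when the training and test horizons differ. Their nonparametric result does not cover this situation.

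The nonparametric theory has since progressed. Denis *et al.* (2024) reach $N^{-\beta/(2\beta+1)}$, up to a subpolynomial factor, with a plug-in classifier for bounded drifts. Ella-Mintsa (2025) gives a lower bound of this order. Denis & Ella-Mintsa (2025) treat unbounded drifts up to logarithmic factors, and Zhao *et al.* (2026) treat multidimensional diffusions. Faster rates under separation or margin conditions are studied by Gadat *et al.* (2020), Ella-Mintsa (2026) and Meng & Reiß (2026). To our knowledge, all these results use a single horizon.

Unequal horizons create a covariate shift, since the new path can visit states that no training path has reached. Rates under covariate shift are usually expressed through an assumed relation between the two designs (Kpotufe & Martinet, 2021; Zamolodtchikov, 2026). The closest phenomenon to ours appears in Zamolodtchikov & Hang (2024). In regression with exponential designs, they keep the usual rate when the source tail is not too much lighter than the target tail. In our problem, both designs are generated by the unknown drift, so their relation must be proved. The loss is also not an integral of pointwise errors.

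### 1.2. Main contribution

We work with unit diffusion coefficient, Lipschitz and Hölder drifts of at most linear growth, and the time step of DDM.

Our main result is the minimax rate for all fixed $T>S$, including its subpolynomial factors (Theorems 3.2 and 4.1). The upper bound holds for any class probabilities. The matching lower bound holds when the two largest are equal, for instance with uniform labels. There is an explicit critical horizon. Below it, extrapolation in time costs only a constant factor. Above it, the exponent decreases and no longer depends on the smoothness.

The key step is a comparison between the tails of a diffusion at two times (Lemma 6.2). It shows that the affine drift $M+Lx$ is least favourable in the whole class.

Three further results complete the picture. The loss in the exponent also occurs with arbitrary class probabilities (Proposition 4.2). The drift norm used by DDM cannot detect the critical horizon (Proposition 4.3). Finally, when the two largest class probabilities are equal, Theorem 4.4 gives a necessary and sufficient condition for uniform consistency with a growing test horizon.

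### 1.3. Plan of the paper

Section 2 sets out the model. Section 3 builds the classifier and bounds its risk. Section 4 gives the lower bounds, and Section 5 discusses their scope. All proofs are in Section 6.

## 2. General framework

### 2.1. Model and assumptions

The label $Y\in\{1,\dots,K\}$, with $K\ge2$, has known probabilities $p_i>0$. Given a Brownian motion $W$ independent of $Y$, the feature solves
$$X_0=0,\qquad dX_t=b_Y(X_t)\,dt+dW_t. \tag{2.1}$$
Fix $\beta\ge1$ and put
$$q=\lceil\beta\rceil-1,\qquad \alpha=\frac{\beta}{2\beta+1}.$$
Fix also $M,\Lambda,H>0$ and $L\in[0,\Lambda]$, with $H\ge\Lambda$ if $\beta=1$.

**Assumption 2.1** (Drifts). *Each $b_i$ belongs to the set $\Sigma$ of functions $b\in C^q(\mathbb R)$ such that, for all $x,y$,*
$$|b(x)|\le M+L|x|,\qquad |b(x)-b(y)|\le\Lambda|x-y|,\qquad |b^{(q)}(x)-b^{(q)}(y)|\le H|x-y|^{\beta-q}.$$

The case $L=0$ is that of bounded drifts. When $L=\Lambda$, the first condition reduces to $|b(0)|\le M$.

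**Assumption 2.2** (Sampling). *Let $0<S\le T$. The sample $D_N$ consists of $N$ independent labelled paths, observed on a regular grid of $[0,S]$ with step $\Delta$. The new path is independent of $D_N$ and is observed on a regular grid of $[0,T]$ with step $\Delta'$. Both steps are at most $N^{-2\alpha}$.*

These two assumptions are always in force. The next one is used only where stated.

**Assumption 2.3** (Balance). $p_1=p_2=\max_ip_i$.

We write $\mathbb P_b$ and $\mathbb E_b$ for the law and expectation of the diffusion with drift $b$. For Lipschitz $b$, this law on $[0,T]$ is equivalent to Wiener measure $\mathbb P_0$, with density
$$Z_b=\exp\Big(\int_0^Tb(X_t)\,dX_t-\frac12\int_0^Tb^2(X_t)\,dt\Big) \tag{2.2}$$
(Liptser & Shiryaev, 2001, Theorem 7.7).

### 2.2. Minimax risk and critical horizon

Let $\mathcal R(g)=\mathbb P(g(X)\ne Y)$. The Bayes classifier for the continuous path on $[0,T]$ is $g^*\in\operatorname{argmax}_ip_iZ_{b_i}$. We study
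$$\mathcal E_N(S,T)=\inf_{\widehat g}\ \sup_{(b_i)\in\Sigma^K}\mathbf E\big[\mathcal R(\widehat g)-\mathcal R(g^*)\big],$$
where $\mathbf E$ also integrates over $D_N$.

Under the drift $B(x)=M+Lx$, the variable $X_t$ is Gaussian, with mean and variance
$$m_t=M\int_0^te^{Ls}ds,\qquad \sigma_t^2=\int_0^te^{2Ls}ds.$$
Define
$$\rho=\frac{\sigma_S^2}{\sigma_T^2},\qquad \kappa=\frac{\sigma_S(m_T-m_S)}{\sigma_T^2},$$
and
$$r_N=\begin{cases}N^{-\alpha}&\text{if }\rho>\alpha,\\[2pt] N^{-\alpha}\,e^{\kappa\sqrt{2\log N}}\,(\log N)^{\alpha-1/2}&\text{if }\rho=\alpha,\\[2pt] N^{-\rho}\,e^{\kappa\sqrt{2\log N}}\,(\log N)^{\{(2\beta+3)\rho-\beta-2\}/2}&\text{if }\rho<\alpha.\end{cases} \tag{2.3}$$
The equality $\rho=\alpha$ holds at the critical horizon
$$T_c=\Big(2+\frac1\beta\Big)S\quad(L=0),\qquad T_c=\frac1{2L}\log\Big(1+\Big(2+\frac1\beta\Big)(e^{2LS}-1)\Big)\quad(L>0).$$

Unless stated otherwise, the positive constants $c,C$ and those in $\asymp$ depend only on the parameters of $\Sigma$, on $S,T,(p_i)$ and on the tuning constant $C_0$ below. All bounds are for $N$ large enough.

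## 3. Classification procedure

### 3.1. Discrete observations classifiers

Given locally bounded measurable functions $\tilde b=(\tilde b_i)$, we use the plug-in rule of DDM:
$$\overline g_{\tilde b}\in\operatorname*{argmax}_i\,p_i\overline Z_i,\qquad \log\overline Z_i=\sum_{0\le k\Delta'<T}\Big(\tilde b_i(X_{k\Delta'})(X_{(k+1)\Delta'}-X_{k\Delta'})-\frac{\Delta'}2\tilde b_i^2(X_{k\Delta'})\Big).$$
Write $\underline t=\Delta'\lfloor t/\Delta'\rfloor$.

**Proposition 3.1.** *With an absolute constant $C$,*
$$\mathcal R(\overline g_{\tilde b})-\mathcal R(g^*)\le C\sum_ip_i\,\mathbb E_{b_i}\big[1\wedge A_i^{1/2}\big],\qquad A_i=\int_0^T\big(\tilde b_i(X_{\underline t})-b_i(X_t)\big)^2dt.$$

The square root is inside the expectation. A region reached with small probability therefore costs at most a multiple of that probability, whereas an $L^2$ bound charges its square root.

### 3.2. Drift estimator

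We fit polynomials where the data are sufficient and extrapolate them elsewhere. Choosing the window from the observed design is a known idea (see Spokoiny, 2000; Gaïffas, 2005).

Fix a class with $n$ training paths. Consider the half-open dyadic intervals $J\subset[-\log n,\log n]$ with $n^{-1/(2\beta+1)}\le|J|\le1$. Let $\phi_J(x)=(1,u,\dots,u^q)^\top$, where $u=(x-\inf J)/|J|$. Set
$$\Gamma_J=|J|^{2\beta}\Delta\sum\nolimits_J\phi_J(X_{k\Delta})\phi_J(X_{k\Delta})^\top,\qquad V_J=|J|^{2\beta}\sum\nolimits_J\phi_J(X_{k\Delta})(X_{(k+1)\Delta}-X_{k\Delta}).$$
Here $\sum_J$ runs over the paths of the class and the indices $k$ such that $S/2\le k\Delta<S$ and $X_{k\Delta}\in J$.

Call $J$ *admissible* if the eigenvalues of $\Gamma_J$ lie in $[1,C_0]$. For $x\in\mathbb R$, select an admissible $J$ that minimizes
$$d(x,J)=|J|+\operatorname{dist}(x,J).$$
The estimate $\widehat b_i(x)$ is $\phi_J(x)^\top\Gamma_J^{-1}V_J$, truncated to $[-M-L|x|,M+L|x|]$. If $n=0$ or no interval is admissible, put $\widehat b_i=0$.

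**Theorem 3.2.** *Let $C_0$ exceed a threshold that depends only on $\Sigma$ and $S$. For every fixed $T\ge S$,*
$$\sup_{(b_i)\in\Sigma^K}\mathbf E\big[\mathcal R(\overline g_{\widehat b})-\mathcal R(g^*)\big]\le Cr_N.$$

## 4. Lower bounds

All lower bounds in this section hold even if the paths are observed continuously.

### 4.1. Fixed horizon

**Theorem 4.1.** *Under Assumption 2.3, $\mathcal E_N(S,T)\ge cr_N$ for every fixed $T\ge S$. Hence*
$$\mathcal E_N(S,T)\asymp r_N.$$
*In particular, the rate $N^{-\beta/(2\beta+1)}$ is attainable if and only if $T<T_c$.*

The third regime has a simple interpretation. Under the drift $B$, the training paths reach about $m_S+\sigma_S\sqrt{2\log N}$. The new path crosses this level with probability $N^{-\rho}e^{\kappa\sqrt{2\log N}}$, up to logarithmic factors. This obstruction does not require balanced classes.

**Proposition 4.2.** *Let the $p_i>0$ be arbitrary and let $T\ge S$ be fixed. Fix $b^\circ\in\Sigma^K$ whose components equal $B$ outside a compact set. Restrict the supremum in $\mathcal E_N(S,T)$ to vectors that equal $b^\circ$ on $(-\infty,m_S+\sigma_S\sqrt{2\log N}]$. The restricted minimax risk is at least $N^{-\rho}e^{-C\sqrt{\log N}}$, where $C$ may also depend on $b^\circ$.*

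When $\Lambda>L$, the components of $b^\circ$ can be distinct, so the classes stay separated as $N\to\infty$.

### 4.2. Comparison with drift estimation

Proposition 3.1 of DDM controls the excess risk through $\max_i\|\widehat b_i-b_i\|_T$. Here $\|f\|_T^2=\sup_{t\le T}\mathbb Ef^2(X_t)$, and $X$ follows the mixture (2.1).

**Proposition 4.3.** *For fixed $T\ge S$ and any estimator $\tilde b$,*
$$\sup_{(b_i)\in\Sigma^K}\mathbf E\max_i\|\tilde b_i-b_i\|_T\ge N^{-\rho e^{-2LS}/2}\,e^{-C\sqrt{\log N}}.$$

For bounded drifts, that control therefore cannot give $N^{-\alpha}$ once $T>T_c/2$. Classification keeps this rate on a horizon twice as long.

### 4.3. Growing horizon

**Theorem 4.4.** *Let $S$ be fixed, let $T_N\ge S$, and grant Assumption 2.3. Then $\mathcal E_N(S,T_N)\to0$ if and only if*
$$\gamma_N:=\frac{\sigma_S\sqrt{2\log N}-m_{T_N}}{\sigma_{T_N}}\longrightarrow+\infty.$$
*When $\gamma_N\to+\infty$, the classifier of Theorem 3.2 is uniformly consistent, even without Assumption 2.3.*

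For $L>0$, the condition is $\log\log N-2LT_N\to+\infty$. For $L=0$, it is $(\sqrt{2S\log N}-MT_N)/(\log N)^{1/4}\to+\infty$.

## 5. Discussion

The observation of DDM on unequal horizons extends to the nonparametric class $\Sigma$, since consistency holds at every fixed horizon. Their nonparametric rate extends only to $T<T_c$. Extra smoothness does not remove this limit: for bounded drifts and $T>2S$, the exponent is at most $S/T<1/2$ for every $\beta$.

Our estimator requires knowledge of the class $\Sigma$. Without Assumption 2.3, Theorem 3.2 and Proposition 4.2 identify the polynomial exponent for $T\ge T_c$, but we do not determine the exact rate. We also leave open the cases of an unknown diffusion coefficient and of higher dimension.

## 6. Proofs

Inequalities for densities hold almost everywhere. We state tail estimates on the positive half-line. Their counterparts on the negative half-line follow from the reflection $b\mapsto-b(-\,\cdot)$, which preserves $\Sigma$.

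We use two standard facts. The first is Davis' inequality: a continuous local martingale $\mathcal M$ started at zero satisfies $\mathbb E\sup_{t\le T}|\mathcal M_t|\asymp\mathbb E\langle\mathcal M\rangle_T^{1/2}$, with absolute constants (Revuz & Yor, 1999, Chapter IV).

The second is Le Cam's two-point bound (see Tsybakov, 2009). Suppose two models give laws of $D_N$ at total variation distance at most $1/2$, and their nonnegative losses sum to at least $\delta$ for every decision. Then every procedure has expected loss at least $\delta/4$ in one of the two models.

### 6.1. Technical results

The first lemma is a simple case of known Gaussian bounds around the flow (Delarue & Menozzi, 2010; Menozzi *et al.*, 2021). We include a proof because the constants must not depend on the size of the drift.

**Lemma 6.1.** *Let $a$ be $\Lambda$-Lipschitz. Let $dX=a(X)dt+dW$ and $\dot\xi=a(\xi)$, with $X_0=\xi_0$. For $0<t\le T$,*
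$$\sup_{s\le t}|X_s-\xi_s|\le e^{\Lambda t}\sup_{s\le t}|W_s|. \tag{6.1}$$
*The density of $X_t$ at $x$ lies between $ct^{-1/2}e^{-C(x-\xi_t)^2/t}$ and $Ct^{-1/2}$, where $c,C$ depend only on $\Lambda,T$.*

*Proof.* Gronwall's lemma gives (6.1). Write $W_s=sw/t+W_s^\circ$, where $w\sim\mathcal N(0,t)$ is independent of the bridge $W^\circ$. Given the bridge, $X_t=F(w)$ for some function $F$. Subtracting the equations for two values $w,w'$ gives
$$F(w')-F(w)=\frac{w'-w}{t}\int_0^t\exp\Big(\int_s^t\lambda_r\,dr\Big)ds,\qquad|\lambda_r|\le\Lambda.$$
Thus the slopes of $F$ lie in $[e^{-\Lambda t},e^{\Lambda t}]$. The conditional density of $X_t$ at $x$ is therefore within a factor $e^{\Lambda t}$ of the $\mathcal N(0,t)$ density at $F^{-1}(x)$. This proves the upper bound.

By (6.1) with $w=0$, we have $|F^{-1}(x)|\le C(|x-\xi_t|+\sup|W^\circ|)$. The event $\{\sup|W^\circ|\le\sqrt t\}$ has a positive probability that does not depend on $t$. Restricting to it proves the lower bound. □

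For $b\in\Sigma$ and $v>0$, put
$$a_v=\sqrt{b^2+v^2},\qquad u_v=a_v-b,\qquad U_v(x)=\int_0^xu_v(y)\,dy.$$
For $x\ge x_*:=2m_T+2$ and $t\in[S/2,T]$, define
$$I_t(x)=\sup_{v>0}\{U_v(x)-v^2t/2\},\qquad z_t(x)=\sqrt{2I_t(x)}.$$
This is the classical action of Freidlin & Wentzell (2012), parametrized by the conserved energy. We write $I_t^b$ when the drift must be specified.

**Lemma 6.2.** *Let $b\in\Sigma$, $x\ge x_*$ and $t\in[S/2,T]$.*

*(i) The supremum is attained at a unique $v=v(t,x)\asymp x$. The flow of $a_v$ started at $0$ reaches $x$ at time $t$. Moreover,*
$$I_t(x)\asymp x^2,\qquad\partial_xI_t(x)\asymp x,\qquad-\partial_tI_t(x)\asymp x^2.$$

*(ii) The function $t\mapsto m_t+\sigma_tz_t(x)$ is nondecreasing. Consequently,*
$$I_T(x)\ge\tfrac\rho2z_S(x)^2-\kappa z_S(x). \tag{6.2}$$

*Proof.* (i) The derivative of $U_v(x)-v^2t/2$ in $v$ is $v(\int_0^xdy/a_v-t)$. The integral is strictly decreasing in $v$ and is at most $x/v$. Since $a_v(y)\le v+M+Ly$, it exceeds $t$ when $v<M(x-m_t)/m_t$. So there is a unique maximizer, and it satisfies
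$$\int_0^x\frac{dy}{a_v(y)}=t,\qquad\frac{Mx}{2m_T}\le v\le\frac{2x}S.$$
The first identity says that the flow $\xi$ of $a_v$ has $\xi_t=x$.

By the implicit function theorem, $v$ is $C^1$ in $(t,x)$. Hence $\partial_tI_t=-v^2/2$ and $\partial_xI_t=u_v(x)$. The identity $u_v^2=2a_vu_v-v^2$ gives
$$z_t(x)^2=\int_0^tu_v(\xi_s)^2ds. \tag{6.3}$$
On $[0,x]$ we have $a_v\asymp x$ and $v^2/(2a_v)\le u_v\le2a_v$. Therefore $u_v\asymp x$ there, and (i) follows.

(ii) Define $\theta$ by $v\sinh\theta=M$, and put $\eta=ve^{-\theta}$. Then $v^2=\eta^2+2M\eta$. The function $y_s=M+L\xi_s$ satisfies $\dot y_s\le L\sqrt{y_s^2+v^2}$. It follows that
$$b(\xi_s)\le y_s\le v\sinh(\theta+Ls).$$
Since $\sqrt{b^2+v^2}-b$ decreases in $b$, we get $u_v(\xi_s)\ge\eta e^{-Ls}$. By (6.3), $z_t\ge\eta e^{-Lt}\sigma_t$. Therefore
$$-\partial_tz_t=\frac{\eta^2+2M\eta}{2z_t}\le\frac{e^{2Lt}z_t}{2\sigma_t^2}+\frac{Me^{Lt}}{\sigma_t}=\frac{\dot\sigma_tz_t+\dot m_t}{\sigma_t},$$
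which is the monotonicity. In particular, $z_T\ge\sqrt\rho\,z_S-(m_T-m_S)/\sigma_T$. Inserting this into $z_T^2/2\ge\sqrt\rho\,z_Sz_T-\rho z_S^2/2$ proves (6.2). □

Let $f_t$ be the density of $X_t$ under $\mathbb P_b$, and let $\tau_x$ be the hitting time of $x$.

**Lemma 6.3.** *Uniformly in $b\in\Sigma$ and $t\in[S/2,T]$, we have $f_t\asymp1$ on each fixed compact set. For $x\ge x_*$,*
$$f_t(x)\asymp e^{-I_t(x)},\qquad\int_0^tf_s(x)\,ds\le Cx^{-2}e^{-I_t(x)}, \tag{6.4}$$
$$\mathbb P_b(\tau_x\le t)\le Cx^{-1}e^{-I_t(x)},\qquad\mathbb E_b(t-\tau_x)_+^{1/2}\le Cx^{-2}e^{-I_t(x)}. \tag{6.5}$$

*Proof.* The first claim follows from Lemma 6.1. Now take $v=v(t,x)$. The drift $a_v$ is $\Lambda$-Lipschitz, and $|u_v'|\le2\Lambda$ almost everywhere. By (2.2) and the Itô–Tanaka formula, on $[0,s]$,
$$\frac{d\mathbb P_b}{d\mathbb P_{a_v}}=\exp\Big(-U_v(X_s)+\frac{v^2s}2+\frac12\int_0^su_v'(X_r)\,dr\Big).$$
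The last term is bounded. Fix $D>0$. If $|y-x|\le D/x$, then $|U_v(y)-U_v(x)|\le C_D$. For such $y$ and $0<s\le t$, we obtain
$$f_s(y)\asymp e^{-I_t(x)-v^2(t-s)/2}f_s^v(y), \tag{6.6}$$
where $f_s^v$ is the density under $\mathbb P_{a_v}$ and the constants may depend on $D$.

Lemma 6.1 gives $f_s^v\le Cs^{-1/2}$. It also gives $f_t^v(y)\asymp1$, because the flow reaches $x$ at time $t$. Since $I_t$ varies by $O(1)$ on $[x,x+1/x]$ and $v\asymp x$, both parts of (6.4) follow.

For (6.5), let $n=\lceil x^2\rceil$ and $\varepsilon=t/n$. By (6.1), a path started at $x$ stays within $D/x$ of $x$ for a time $\varepsilon$ with probability at least $1/2$, if $D$ is large enough. The strong Markov property and (6.6) give, for $1\le j\le n$,
$$\begin{aligned}\mathbb P_b\big((j-1)\varepsilon<\tau_x\le j\varepsilon\big)&\le2\,\mathbb P_b(|X_{j\varepsilon}-x|\le D/x)\\&\le Cx^{-1}(n/j)^{1/2}e^{-I_t(x)-c(n-j)}.\end{aligned}$$
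On this event, $t-\tau_x\le(n-j+1)\varepsilon$. Also $n/j\le n-j+1$. Summing over $j$ proves both inequalities. □

Finally, set
$$\zeta_N^2=2\log N-(2\beta+3)\log\log N,\qquad G(z)=z^{2\alpha-1}e^{(\alpha-\rho)z^2/2+\kappa z}.$$
We have $\zeta_N=\sqrt{2\log N}+o(1)$, and $\kappa>0$ whenever $\rho\le\alpha$. Direct substitution and integration give, for each fixed $D\ge0$,
$$N^\alpha r_N\ \asymp\ \int_0^{\zeta_N+D/\zeta_N}G(z)\,dz\ \asymp\ \begin{cases}1&\text{if }\rho>\alpha,\\G(\zeta_N)&\text{if }\rho=\alpha,\\G(\zeta_N)/\zeta_N&\text{if }\rho<\alpha.\end{cases} \tag{6.7}$$

### 6.2. Proofs of Section 3

#### 6.2.1. Proof of Proposition 3.1

Successive conditioning shows that $\mathbb E_0\overline Z_i=1$. The usual plug-in comparison (Devroye *et al.*, 1996) gives
$$\mathcal R(\overline g_{\tilde b})-\mathcal R(g^*)\le\sum_ip_i\mathbb E_0|Z_{b_i}-\overline Z_i|=2\sum_ip_i\mathbb E_{b_i}(1-\overline Z_i/Z_{b_i})_+.$$
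Under $\mathbb P_{b_i}$, we have $\log(\overline Z_i/Z_{b_i})=\mathcal M_T-A_i/2$, where $\mathcal M$ is a continuous local martingale with $\langle\mathcal M\rangle_T=A_i$. Let $\tau$ be the first time its bracket exceeds one. Then
$$(1-e^{\mathcal M_T-A_i/2})_+\le|\mathcal M_{T\wedge\tau}|+1\wedge A_i.$$
Davis' inequality concludes the proof. □

#### 6.2.2. Pointwise risk of the drift estimator

Consider one class, with drift $b$ and $n$ paths, where $\Delta\le n^{-2\alpha}$ and $n$ is large. In this subsection we apply Section 6.1 with $T=S$, so no constant depends on the test horizon.

Put $x_0=2m_S+2$. Let $w(x)=x^{-2}e^{-I_S(x)}$ for $x\ge x_0$, and $w(x)=w(x_0)$ on $[0,x_0]$. The design density is
$$f=\Delta\sum_{S/2\le k\Delta<S}f_{k\Delta}.$$
Lemma 6.2 gives $I_t(x)-I_S(x)\asymp x^2(S-t)$ for $x\ge x_0$ and $t\in[S/2,S]$. Since $\Delta\log^2n\to0$, summing (6.4) over the grid yields
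$$f(y)\asymp w(x)\qquad\text{for }0\le x\le\log n-1,\quad|y-x|\le1/(1+x).$$
Let $J$ contain such an $x$, with $|J|\le1/(1+x)$. Then the eigenvalues of $\mathbf E\Gamma_J$ lie between $c_1nw(x)|J|^{2\beta+1}$ and $C_1nw(x)|J|^{2\beta+1}$. Here $c_1\le1$ and $C_1$ depend only on $\Sigma$ and $S$.

Require $C_0\ge1+2^{2\beta+2}C_1/c_1$, and put
$$h(x)=2\Big(\frac2{c_1nw(x)}\Big)^{1/(2\beta+1)}.$$
Let $x_n$ be the unique solution of $(1+x)h(x)=1$. Taking logarithms and using $I_S(x)\asymp x^2$, we find
$$x_n\asymp\sqrt{\log n},\qquad z_S(x_n)^2=\zeta_n^2+O(1). \tag{6.8}$$
For $x\ge0$, define $\ell(x)=h(x\wedge x_n)+(x-x_n)_+$.

**Lemma 6.4.** *For all $x\ge0$, $\ \mathbf E(\widehat b(x)-b(x))^2\le C\ell(x)^{2\beta}$.*

*Proof.* Write $\ell=\ell(x)$ and $h=h(x\wedge x_n)$. Let $J_0$ be the dyadic interval that contains $x\wedge x_n$ and has length in $(h/2,h]$. It is one of the intervals considered by the estimator. The eigenvalues of $\mathbf E\Gamma_{J_0}$ lie in $[2,C_0-1]$, and $d(x,J_0)\le\ell$.

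Each entry of $\Gamma_{J_0}$ is a sum of $n$ independent variables with values in $[0,Sh^{2\beta}]$, and has mean at most $C_0$. By Bernstein's inequality, $J_0$ fails to be admissible with probability at most $Ce^{-ch^{-2\beta}}$. Because of the truncation, the error is always at most $C(1+x)\le C\ell h^{-2}$. The failure event thus contributes at most
$$C\ell^2h^{-4}e^{-ch^{-2\beta}}\le C\ell^2h^{2\beta-2}\le C\ell^{2\beta}.$$

Outside this event, the selected interval satisfies $d(x,J)\le\ell$. Decompose each increment as
$$X_{(k+1)\Delta}-X_{k\Delta}=\Delta b(X_{k\Delta})+\Delta e_k+\eta_k,$$
where $\eta_k$ is the increment minus its conditional mean. By (6.1), if $X_{k\Delta}\in J$,
$$|e_k|\le C(\sqrt\Delta+\Delta\log n)\le C|J|^\beta.$$
The same inequality gives $|\eta_k|\le C(\sqrt\Delta+\sup_{s\le\Delta}|W_{k\Delta+s}-W_{k\Delta}|)$. So $\eta_k$ is conditionally sub-Gaussian with variance proxy $C\Delta$.

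Put $\mathcal M_J=|J|^\beta\sum_J\phi_J(X_{k\Delta})\eta_k$, and order its terms path by path. For each coordinate $l$, the exponential supermartingale bound gives
$$\mathbf E\exp\big(\pm(\mathcal M_J)_l-C(\Gamma_J)_{ll}\big)\le1.$$
Hence every moment of $|\mathcal M_J|\mathbf 1_{\{J\text{ admissible}\}}$ is bounded uniformly in $J$.

Let $Q$ be the Taylor polynomial of $b$ of degree $q$ at $\inf J$. Then $|b-Q|\le H|J|^\beta$ on $J$. If $J$ is admissible, $\Gamma_J^{-1}V_J$ therefore differs from the coefficient vector of $Q$ by at most $C|J|^\beta(1+|\mathcal M_J|)$. If also $d(x,J)\le\ell$, then $|\phi_J(x)|\le C(\ell/|J|)^q$ and $|b(x)-Q(x)|\le H\ell^\beta$. Consequently,
$$|\widehat b(x)-b(x)|\le C\ell^\beta\Big(1+\max_J\,(|J|/\ell)^{\beta-q}|\mathcal M_J|\Big),$$
where the maximum is over the admissible $J$ with $d(x,J)\le\ell$.

For each dyadic length $\lambda\le\ell$, at most $2\ell/\lambda$ dyadic intervals of that length satisfy $d(x,J)\le\ell$. Choose $\nu\ge2$ with $\nu(\beta-q)\ge2$. The $\nu$-th moment of the maximum is at most $C\sum_\lambda(\ell/\lambda)(\lambda/\ell)^2\le C$. □

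#### 6.2.3. Proof of Theorem 3.2

Condition on the training labels. Outside an event of exponentially small probability, class $i$ has $n\in[Np_i/2,N]$ paths. In that case $r_n\le Cr_N$ and $\Delta\le n^{-2\alpha}$. By Proposition 3.1, it suffices to prove $\mathbf EA^{1/2}\le Cr_n$ for one class.

Define $\ell$ on the negative half-line by applying its construction to the reflected drift. Lemma 6.4 and Jensen's inequality, applied conditionally on the new path, give
$$\mathbf EA^{1/2}\le C\sqrt{\Delta'}+C\,\mathbb E_b\Big(\Delta'\sum_{0\le k\Delta'<T}\ell(X_{k\Delta'})^{2\beta}\Big)^{1/2}.$$
We split the sum according to the position of $X_{k\Delta'}$ and use subadditivity of the square root. The region $|x|\le x_*$ contributes at most $Cn^{-\alpha}$, as does $\sqrt{\Delta'}$. By symmetry, it remains to treat $x\ge x_*$.

Cut this half-line into cells at the points $y_0=x_*$, $y_{j+1}=y_j+1/y_j$. On each cell, $\ell$ and $e^{-I_T}$ vary by bounded factors. Moreover,
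$$\Delta'\,\#\{k:k\Delta'<T,\ X_{k\Delta'}\ge y_j\}\le(T-\tau_{y_j})_+.$$
By (6.5), the cells contribute at most
$$C\sum_j\ell(y_j)^\beta y_j^{-2}e^{-I_T(y_j)}\le C\int_{x_*}^\infty\ell(x)^\beta e^{-I_T(x)}\frac{dx}x.$$

For $x\ge x_n$, we have $\partial_xI_T\ge cx_n$ and $\ell(x)\asymp x_n^{-1}+x-x_n$. The integral over $[x_n,\infty)$ is thus at most $Cx_n^{-\beta-2}e^{-I_T(x_n)}$. This is of the same order as the integral over $[x_n-1/x_n,x_n]$.

On $[x_*,x_n]$, we have $\ell(x)^\beta\asymp n^{-\alpha}x^{2\alpha}e^{\alpha I_S(x)}$. By (6.2), the integrand is at most $Cn^{-\alpha}G(z_S(x))$. Since $\partial_xz_S\asymp1$, a change of variables and (6.8) bound the integral by
$$Cn^{-\alpha}\int_0^{\zeta_n+C/\zeta_n}G(z)\,dz.$$
By (6.7), this is at most $Cr_n$. □

### 6.3. Proofs of Section 4

Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,-1]$, is constant on $[2,\infty)$, and has $\chi,\chi'>0$ on $[0,1]$. Scale it so that $\chi\le M$, $\chi'\le\Lambda/2$, and the $(\beta-q)$-Hölder seminorm of $\chi^{(q)}$ is at most $H/2$. For $R\ge2$, put
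$$B_R=B-\chi(\cdot-R).$$
Then $B_R\in\Sigma$. Moreover, $B_R+\psi\in\Sigma$ whenever $\psi$ is supported in $[R,R+1]$ and its supremum norm, Lipschitz constant and Hölder seminorm are below a constant independent of $R$. Indeed, $0\le\chi(\cdot-R)-\psi\le2M$, and the derivative of $B_R+\psi$ lies in $[L-\Lambda,L]$.

#### 6.3.1. Proof of Theorem 4.1

We use a hypercube of drifts, as in Assouad's method. The excess risk is not additive over the coordinates, so we localize it according to the endpoint of the new path.

*Step 1: the hypercube.* Take $R=x_*$ if $\rho>\alpha$, and $R=m_S+\sigma_S\zeta_N-1$ otherwise. Cut $[R,R+1)$ into $\lceil R\rceil$ equal cells $Q_l$, with left endpoints $y_l$. Put
$$z_l=\frac{y_l-m_S}{\sigma_S},\qquad h_l=\big(NR^{-2}e^{-z_l^2/2}\big)^{-1/(2\beta+1)},\qquad\pi_l=R^{-1}e^{-\rho z_l^2/2+\kappa z_l}.$$
We have $z_l\asymp R$ and $z_l\le\zeta_N$. Hence $h_l\le C(\log N)^{-1/2}\le C/R$.

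Divide $Q_l$ into equal intervals $J$ of length $|J|\asymp h_l$. Fix a nonzero smooth function $\Psi$ supported in $(0,1)$. For a small constant $\varepsilon>0$, set
$$\psi_J(x)=\varepsilon|J|^\beta\,\Psi\Big(\frac{x-\inf J}{|J|}\Big),\qquad b_\omega=B_R+\sum_J\omega_J\psi_J,\qquad\omega_J\in\{-1,1\}.$$
For $\varepsilon$ small enough, all $b_\omega$ belong to $\Sigma$. In Steps 1 to 4, constants do not depend on $\varepsilon$.

Give class 1 the drift $b_\omega$ and every other class the drift $B_R$. Draw $\omega$ uniformly, and put $\mu_J=\mathbf E[\omega_J\mid D_N]$.

The map $b\mapsto\sqrt{b^2+v^2}-b$ is 2-Lipschitz. So for $b=B_R$ or $b=b_\omega$, and $x_*\le x\le R+1$,
$$|I_t^b(x)-I_t^B(x)|\le2\int_0^x|b-B|\le C.$$
By (6.4) applied to $B$, we deduce $e^{-I_t^b(x)}\asymp e^{-(x-m_t)^2/(2\sigma_t^2)}$. In particular, $\mathbb P_{B_R}(X_T\in Q_l)\asymp\pi_l$.

Let $J\subset Q_l$. By (6.4), the Kullback divergence between two laws of $D_N$ that differ only in $\omega_J$ is at most
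$$2N\max_\omega\mathbb E_{b_\omega}\int_0^S\psi_J^2(X_t)\,dt\le CN\varepsilon^2h_l^{2\beta+1}R^{-2}e^{-z_l^2/2}=C\varepsilon^2.$$
Now $\mathbf E|\mu_J|$ is the total variation distance between the laws of $D_N$ given $\omega_J=1$ and given $\omega_J=-1$. Convexity and Pinsker's inequality yield
$$\mathbf E\mu_J^2\le\mathbf E|\mu_J|\le C\varepsilon. \tag{6.9}$$

*Step 2: linearization.* From now on, $X$ has law $\mathbb P_{B_R}$ and is independent of $(\omega,D_N)$. The symbol $\mathbf E$ integrates over all three. Put
$$\Theta_J=\int_0^T\psi_J(X_t)\,dW_t,\quad A_J=\int_0^T\psi_J^2(X_t)\,dt,\quad\Theta=\sum_J\omega_J\Theta_J,\quad A=\sum_JA_J.$$
The likelihood ratio $d\mathbb P_{b_\omega}/d\mathbb P_{B_R}$ is $Z=e^{\Theta-A/2}$. By Assumption 2.3, the average excess risk of any $\widehat g$ is at least
$$p_1\mathbf E\big[(Z-1)_+-(Z-1)\mathbf 1_{\{\widehat g=1\}}\big].$$
Since $e^y-1-y\ge0$ and $\mathbf EZ=1$, we have $\mathbf E|Z-1-\Theta|\le\mathbf EA$. Also $A\le C/\log N$, so $\mathbf EA=o(1)\,\mathbf EA^{1/2}$.

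Next, condition on $(D_N,X)$, and then apply Davis' inequality, Jensen's inequality and (6.9):
$$\mathbf E\big[\Theta\mathbf 1_{\{\widehat g=1\}}\big]\le\mathbf E\Big|\sum_J\mu_J\Theta_J\Big|\le C\,\mathbf E\Big(\sum_J\mu_J^2A_J\Big)^{1/2}\le C\sqrt\varepsilon\,\mathbf EA^{1/2}.$$
As $\mathbf E\Theta_+=\frac12\mathbf E|\Theta|$, we conclude that
$$\mathcal E_N(S,T)\ge p_1\Big(\tfrac12\mathbf E|\Theta|-\big(C\sqrt\varepsilon+o(1)\big)\mathbf EA^{1/2}\Big). \tag{6.10}$$
We compare both expectations with
$$\mathcal S=\sum_l\delta_l\pi_l,\qquad\delta_l=\varepsilon h_l^\beta/R.$$

*Step 3: upper bound on $\mathbf EA^{1/2}$.* The time spent in $Q_l$ is at most $(T-\tau_{y_l})_+$. By (6.5),
$$\mathbf EA^{1/2}\le C\sum_l\varepsilon h_l^\beta\,\mathbf E(T-\tau_{y_l})_+^{1/2}\le C\mathcal S. \tag{6.11}$$

*Step 4: lower bound on $\mathbf E|\Theta|$.* Let $E_l=\{X_T\in Q_l\}$. Put $\psi_l=\sum_{J\subset Q_l}\omega_J\psi_J$ and $\Theta_l=\int_0^T\psi_l(X_t)\,dW_t$. The events $E_l$ are disjoint. On $E_l$, we average over the signs outside $Q_l$ and obtain
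$$\mathbf E|\Theta|\ge\sum_l\mathbf E\big[|\Theta_l|\mathbf 1_{E_l}\big].$$
We need a version of this inequality for wider windows. For a constant $D\ge1$, let $E_l'=\{|X_T-y_l|\le D/R\}$. Each path belongs to at most $CD$ of these events, so the same argument gives
$$CD\,\mathbf E|\Theta|\ge\sum_l\mathbf E\big[|\Theta_l|\mathbf 1_{E_l'}\big]. \tag{6.12}$$

We now estimate the moments of $\Theta_l$ for fixed $\omega$. For $x\in Q_l$ and $T-S/R^2\le t\le T$, Step 1 gives $f_t(x)\asymp R\pi_l$. Since $\int\psi_l^2\asymp\varepsilon^2h_l^{2\beta}/R$, Itô's isometry yields
$$\mathbb E\Theta_l^2\ge c\,\delta_l^2\pi_l. \tag{6.13}$$
Let $V_l=R^2(T-\tau_{y_l})_+$. The bound on time slices in the proof of Lemma 6.3 gives
$$\mathbb P(\tau_{y_l}\le T,\ V_l\ge s)\le C\pi_le^{-cs},\qquad s\ge0. \tag{6.14}$$
The bracket of $\Theta_l$ is at most $C\delta_l^2V_l$. By the Burkholder–Davis–Gundy inequality,
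$$\mathbb E\Theta_l^4\le C\delta_l^4\pi_l. \tag{6.15}$$

On $\{\tau_{y_l}\le T\}$, the strong Markov property and (6.1) bound the conditional mean of $R|X_T-y_l|$, given the past at $\tau_{y_l}$, by $C(V_l+V_l^{1/2})$. Markov's inequality and (6.14) then give
$$\mathbb P\big(\{\tau_{y_l}\le T\}\setminus E_l'\big)\le C\pi_l/D.$$
Since $\Theta_l=0$ unless $\tau_{y_l}\le T$, the Cauchy–Schwarz inequality and (6.15) give
$$\mathbb E\big[\Theta_l^2\mathbf 1_{(E_l')^c}\big]\le C\delta_l^2\pi_lD^{-1/2}.$$
Fix $D$ so large that this is at most half the right side of (6.13). By Hölder's inequality,
$$\mathbb E\big[|\Theta_l|\mathbf 1_{E_l'}\big]\ge\frac{\big(\mathbb E[\Theta_l^2\mathbf 1_{E_l'}]\big)^{3/2}}{(\mathbb E\Theta_l^4)^{1/2}}\ge c\,\delta_l\pi_l.$$
With (6.12), this proves $\mathbf E|\Theta|\ge c\mathcal S$.

*Step 5: conclusion.* Fix $\varepsilon$ small enough. By (6.10), (6.11) and Step 4,
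$$\mathcal E_N(S,T)\ge c\mathcal S\asymp\frac{N^{-\alpha}}R\sum_lG(z_l).$$

- If $\rho>\alpha$, then $R$ is constant and the right side is of order $N^{-\alpha}$.
- If $\rho=\alpha$, each of the $\lceil R\rceil$ terms $G(z_l)$ is of order $G(\zeta_N)$.
- If $\rho<\alpha$, the last cell has $z_l=\zeta_N-O(1/\zeta_N)$ and contributes $cN^{-\alpha}G(\zeta_N)/\zeta_N$.

In each case, (6.7) gives $\mathcal E_N(S,T)\ge cr_N$. □

#### 6.3.2. Proof of Proposition 4.2

Take $R=1+m_S+\sigma_S\sqrt{2\log N}$. By (6.4) and (6.5),
$$N\,\mathbb P_B(\tau_{R-1}\le S)\le C/R\longrightarrow0. \tag{6.16}$$
In model $i\in\{1,2\}$, class $i$ has drift $b_i^\circ$, and each class $j\ne i$ has drift $b_j^\circ-\chi(\cdot-R)$. These drifts lie in $\Sigma$ for large $N$. Indeed, the distance between the supports of $b_j^\circ-B$ and $\chi(\cdot-R)$ tends to infinity.

Suppose two of the drifts under consideration, $b$ and $\tilde b$, have a difference $\varphi=b-\tilde b$ supported in a fixed compact set. Then
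$$\log\frac{d\mathbb P_b}{d\mathbb P_{\tilde b}}=\int_0^{X_T}\varphi-\frac12\int_0^T\big(\varphi'+\varphi(b+\tilde b)\big)(X_t)\,dt$$
is bounded. In model $i$, the law of class $i$ is thus within constant factors of $\mathbb P_B$. The other laws are within constant factors of $\mathbb P_{B_R}$. The two models can be coupled until a training path reaches $R-1$. By (6.16), their laws of $D_N$ are at total variation distance $o(1)$.

Let $E=\{X_T\ge R+D\}$, with $D$ a constant. For $x\ge R+D$, use the maximizer $v$ for $I_T^B(x)$ as a candidate in $I_T^{B_R}(x)$. When $|b|\le Cx$, the derivative of $\sqrt{b^2+v^2}-b$ in $b$ is at most $-c$. Therefore
$$I_T^{B_R}(x)-I_T^B(x)\ge c\int_0^x\chi(y-R)\,dy\ge cD.$$
By (6.4), $\mathbb P_{B_R}(E)\le Ce^{-cD}\mathbb P_B(E)$.

Compare a classifier $g$ with the one that equals $i$ on $E$ and $g$ elsewhere. This shows that the excess risk of $g$ in model $i$ is at least
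$$c\,\mathbb P_B(E\cap\{g\ne i\})-Ce^{-cD}\mathbb P_B(E).$$
For $D$ large, the two excess risks sum to at least $c\,\mathbb P_B(E)$. Finally, $(R+D-m_T)/\sigma_T=\sqrt{2\rho\log N}+O(1)$, so $\mathbb P_B(E)\ge N^{-\rho}e^{-C\sqrt{\log N}}$. The two-point bound concludes the proof. □

#### 6.3.3. Proof of Proposition 4.3

Give the classes $j\ge2$ the drift $Lx$. Give class 1 either $-Lx$ or $-Lx+\chi(x-R)$, where $R=1+e^{-LS}\sigma_S\sqrt{2\log N}$. All these drifts lie in $\Sigma$.

Under the drift $-Lx$, we have $X_S\sim\mathcal N(0,e^{-2LS}\sigma_S^2)$. As in (6.16), the two laws of $D_N$ are at total variation distance $o(1)$.

Let $\Xi\sim\mathcal N(0,1)$. In both models, $\|f\|_T^2\ge p_2\mathbb Ef^2(\sigma_T\Xi)$. In the norm defined by the right side, the two candidates for $b_1$ are at distance at least $c\,\mathbb P(\Xi\ge R/\sigma_T)^{1/2}$. Since $R/\sigma_T=\sqrt{2\rho e^{-2LS}\log N}+O(1)$, the two-point bound gives the result. □

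#### 6.3.4. Proof of Theorem 4.4

Write $T=T_N$. In this proof, constants do not depend on $T$.

*Sufficiency.* If $\gamma_N\to+\infty$, then $T\le C\sqrt{\log N}$. As before, consider a class with $n\asymp N$ paths. Since $\partial_xI_S\asymp x$, we have $\ell\le Ce^{-c\sqrt{\log N}}$ on $[0,x_n-1]$. The same holds on the corresponding negative interval. Let $\mathcal U$ be the union of the two.

While the path stays in $\mathcal U$, we have $|X_t-X_{\underline t}|\le C\Delta'\sqrt{\log N}+|W_t-W_{\underline t}|$. Lemma 6.4 therefore gives
$$\mathbf E[1\wedge A^{1/2}]\le\mathbb P_b(X\text{ leaves }\mathcal U\text{ by time }T)+C\sqrt T\big(e^{-c\sqrt{\log N}}+\sqrt{\Delta'}\big).$$
The last term tends to zero. It remains to bound the exit probability.

If $L>0$, Gronwall's lemma gives $\mathbb E_b\sup_{t\le T}|X_t|\le Ce^{LT}\le C\sigma_T$. By (6.8), the exit probability is at most $C\sigma_T/\sqrt{\log N}\le C/\gamma_N$.

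If $L=0$, then $u_v\le v+2M$, so $I_S(x)\le(x+2MS)^2/(2S)$. By (6.8), $x_n\ge\sqrt{2S\log N}-C$. Since $|X_t|\le MT+|W_t|$, the exit probability is at most
$$\mathbb P\Big(\sup_{t\le T}|W_t|\ge\gamma_N\sqrt T-C\Big).$$
In both cases it tends to zero uniformly in $b$, and Proposition 3.1 applies.

*Necessity.* Suppose that $\gamma_N\le C$ along a subsequence. Then $T\to\infty$ along it. Take $R=1+m_S+\sigma_S\sqrt{2\log N}$. In model $i\in\{1,2\}$, give class $i$ the drift $B_R$ and all other classes the drift $B$. By (6.16), the two laws of $D_N$ are at total variation distance $o(1)$.

Let $Z=d\mathbb P_{B_R}/d\mathbb P_B$ on $[0,T]$. In model $i$, the excess risk of $g$ is at least $p_1\mathbb E_B[(Z-1)_+\mathbf 1_{\{g\ne i\}}]$. The two excess risks thus sum to at least $p_1\operatorname{TV}(\mathbb P_B,\mathbb P_{B_R})$. It suffices to bound this distance away from zero.

The two laws agree up to $\tau_{R-1}$. Since $\gamma_N\le C$, $m_T-m_{T-1}\le C\sigma_T$ and $\sigma_T\le C\sigma_{T-1}$, we have
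$$\mathbb P_B(\tau_{R-1}\le T-1)\ge\mathbb P_B(X_{T-1}\ge R-1)\ge c.$$
Restart the path at $\tau_{R-1}$, and consider the statistic $X_1-X_0-\int_0^1B(X_t)\,dt$. Under $B$, it equals $W_1$. Under $B_R$, it equals $W_1-\int_0^1\chi(X_t-R)\,dt$, which is at most $W_1$.

Consider the event that $W\ge-1/2$ on $[0,1]$ and $W\ge1$ on $[1/2,1]$. Because $B_R\ge0$ on $[0,\infty)$, we have $X_t\ge R-1+W_t$ on this event. The integral of $\chi$ is then at least $\chi(0)/2$. This event meets $\{2<W_1\le2+\chi(0)/2\}$ with positive probability.

The probabilities that the statistic is at most 2 therefore differ by a positive constant under the two drifts. By the strong Markov property, $\operatorname{TV}(\mathbb P_B,\mathbb P_{B_R})\ge c$. □
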